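# The Cost of Learning Information Diversity without Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian partial information model of Satopää, Pemantle and Ungar, the joint law of the forecasts determines the best way to combine them. This *revealed aggregator* can therefore be learned from past events whose outcomes are never seen. This paper shows that, with $N$ forecasters, the number of such events needed in the worst case is $N^{(1+o(1))N}$. It also measures the value of a shorter history. Consider the information structures that satisfy a nondegeneracy condition and whose revealed aggregator is nearly perfect. With $N^{\tau N}$ past events, the best Brier skill that can be guaranteed on this class has order $1/N$ for $\tau<1/3$, order $(\log N)/N$ for $1/3<\tau<1/2$, and order $N^{-1/2}$ for $1/2<\tau<1$. It tends to one for $\tau\ge1$. In the first range, no method improves on the guarantee of the plain average by more than a constant factor.

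## 1. INTRODUCTION AND OVERVIEW

### 1.1 Aggregation without Outcomes

Satopää, Pemantle and Ungar (2016) attribute disagreement among forecasters to partially overlapping information. An attraction of their model is that its parameters can be estimated from the forecasts alone, whereas empirical aggregators are trained on resolved events. Their Sections 3.3, 5.1 and 6 propose estimating a fully general information structure from a stream of forecasts, and then applying the optimal aggregator for that structure.

This paper determines how far that proposal can go. The model has only $N(N+1)/2$ parameters, and each can be estimated at the usual square-root rate. Nevertheless, in the worst case the stream must be superexponentially long, whatever estimator is used.

### 1.2 The Model and the Measure of Skill

The pool of information is Gaussian white noise on $[0,1]$. Its total is $Y$, and the target event is $A=\{Y>0\}$. Forecaster $i$ observes the total $X_i$ over a set $B_i$ of length $\delta_i<1$ and reports

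$$p_i=\mathbb P(A\mid X_i)=\Phi(P_i),\qquad P_i=X_i/\sqrt{1-\delta_i}.$$

Each point of the pool, or *particle*, has a *pattern* $x\in\{0,1\}^N$ listing the forecasters who see it. An *information structure* is the law $\mu$ of this pattern. Sets of forecasters are identified with their indicator vectors. With $\phi(x)=xx^\top$,

$$\Sigma:=\operatorname{Cov}(X)=\int\phi\,d\mu,\qquad \operatorname{Cov}(X,Y)=\operatorname{diag}\Sigma .$$

The second identity is the reason that outcomes are unnecessary in principle. The revealed aggregator is $p''=\mathbb P(A\mid X)$, and the amount of information it uses is $\delta''=\operatorname{Var}\mathbb E(Y\mid X)$.

The *skill* of a forecast $p$ is its rescaled Brier score,

$$\mathrm{SK}(p)=1-4\,\mathbb E(p-\mathbf 1_A)^2 .$$

The constant forecast $1/2$ has skill zero, and a perfect forecast has skill one. Sheppard's formula states that centered jointly Gaussian variables with correlation $\rho$ satisfy $\mathbb E(\operatorname{sgn}G\operatorname{sgn}G')=\frac2\pi\arcsin\rho$. It gives

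$$\mathrm{SK}(p_i)=\tfrac2\pi\arcsin\delta_i,\qquad \mathrm{SK}(p'')=\tfrac2\pi\arcsin\delta''.$$

Since $\sum_i\delta_i\ge|\bigcup_iB_i|\ge\delta''$, convexity shows that the average forecast $\bar p$ satisfies

$$\mathrm{SK}(\bar p)\ge\frac{2\delta''}{\pi N}.\tag{1}$$

### 1.3 The Main Result

Call a structure *decisive* if $\delta''\ge1-N^{-2}$. This implies $\mathrm{SK}(p'')\ge1-1/N$. Call it *regular* if the patterns of mass at least $4^{-N}$ span $\mathbb R^N$. This is a quantitative form of the usual assumption that $\Sigma$ is invertible.

An aggregator $\hat p$ sees the forecasts for the current event and for $T$ past events. The events are independent and share one unknown structure. No outcomes are seen, and computation is unrestricted. Define

$$V_N(T)=\sup_{\hat p}\ \inf_{\mu\text{ decisive and regular}}\mathrm{SK}(\hat p).$$

**Theorem 1.1.** *Fix $\tau\ge0$ and let $T=\lceil N^{\tau N}\rceil$. As $N\to\infty$,*

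$$V_N(T)=\begin{cases}\Theta(1/N),&0\le\tau<1/3,\\ \Theta((\log N)/N),&1/3<\tau<1/2,\\ \Theta(N^{-1/2}),&1/2<\tau<1,\\ 1-O(1/N),&\tau\ge1,\end{cases}$$

*where the constants may depend on $\tau$. Moreover, for $T\ge N^N$ a single aggregator has skill at least $\mathrm{SK}(p'')-O(N2^{-N/2})$ under every information structure.*

Three remarks help to interpret the theorem.

(i) **Regularity.** The impossibility bounds remain true if regularity is dropped, because the class of structures then grows. Regularity is needed only in the proof that the two middle rates are attained.

(ii) **Coherence.** The hard structures come from actual sets $B_i$. The bounds therefore apply even to an estimator that enforces every constraint of the correlation polytope, the set of all attainable $\Sigma$.

(iii) **The Value of Outcomes.** Under a decisive structure, $A$ agrees with a half-space in the probit scores $P$ up to probability $1/N$. If past outcomes were visible, the Vapnik–Chervonenkis inequality would give skill tending to one as soon as $T/N\to\infty$. Hiding the outcomes raises the required history from about $N$ events to about $N^N$.

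### 1.4 Organization of the Paper

Section 2 discusses earlier work. Section 3 develops the hard structures, and Section 4 gives the matching aggregators. Section 5 discusses limitations. The propositions are proved in the Appendix.

## 2. PRIOR WORK ON LEARNING TO AGGREGATE

### 2.1 Learning from Forecasts Alone

The closest work is Satopää, Jensen, Pemantle and Ungar (2017), who estimate $\Sigma$ from several unresolved events and report good results on real data. Tenzer et al. (2022) combine regression experts without labels under assumptions on the experts' errors. We know of no earlier determination of the worst-case history length in the Gaussian model.

### 2.2 Learning from Resolved Events

Babichenko and Garber (2021) study experts who see overlapping sets of conditionally independent signals. Their regret guarantee degrades with the least singular value of the zero-one evidence matrix, which already points to conditioning as a source of difficulty. Lin and Chen (2023) show that arbitrary discrete structures with $m$ signals per expert need $\tilde\Omega(m^{N-2}/\varepsilon)$ resolved events for accuracy $\varepsilon$. Their family has exponentially many parameters. The present bound is superexponential in a family with quadratically many, on structures that are easy to learn with outcomes.

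### 2.3 Aggregation without a History

Arieli, Babichenko and Smorodinsky (2018) introduced worst-case aggregation for a single event. For real-valued forecasts under a substitutes condition, Neyman and Roughgarden (2022) and Neyman (2024) show that the attainable share of the optimal improvement has order $1/N$. Frongillo et al. (2025) overcome this barrier in the partial information model by asking the experts additional questions. Theorem 1.1 shows that a barrier of the same order survives $N^{\tau N}$ unresolved events for every $\tau<1/3$, even when the ordinary forecasts nearly determine the outcome.

### 2.4 Ill-Conditioned Zero-One Matrices

The construction uses the following theorem of Alon and Vũ (1997), which builds on Håstad (1994):

> The largest absolute value of an entry of $H^{-1}$, over all invertible $r\times r$ zero-one matrices $H$, is $r^{(1/2+o(1))r}$.

This theorem readily produces large aggregation weights. A statistical lower bound needs more, namely structures whose reports have almost the same law but call for different aggregates. Building those structures is the main task below.

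## 3. INFORMATION STRUCTURES THAT RESIST LEARNING

### 3.1 Motivating Examples

Two ways of moving mass between patterns drive the construction.

**Example 3.1.** Take $n\ge3$ forecasters, and give mass $1/(n+1)$ to each singleton and to the full set. This is the shared-signal example discussed by Frongillo et al. (2025). Alternatively, spread mass $4/(n+1)$ uniformly over all subsets and leave the rest unseen. Both structures have $\Sigma=(I+\mathbf 1\mathbf 1^\top)/(n+1)$. Thus widely shared particles of mass $O(1/n)$ can imitate private particles that make up almost the whole pool.

**Example 3.2.** For sets $R$ and $C$, put $[R,C]=RC^\top+CR^\top$. Expanding both sides verifies that

$$[R,C]=\phi(R\cup C)+\phi(R\cap C)-\phi(R\setminus C)-\phi(C\setminus R).\tag{2}$$

Now arrange the forecasters in a grid, and let $R$ be a union of rows and $C$ a union of columns. Then $[R,C]$ depends linearly on the indicator of the rectangle $R\cap C$. An approximate linear dependence among rectangles therefore gives a transfer of mass that barely changes $\Sigma$.

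### 3.2 The Price of an Unknown Direction

The hard structures will let the aggregator compute $d+1$ Gaussian variables without knowing how $d$ of them enter the outcome. Let $(G_0,G)$ be standard normal in $\mathbb R\times\mathbb R^d$. For $q\in[0,1]$ and a unit vector $\theta\in\mathbb R^d$, put

$$A_\theta=\{\sqrt q\,G_0+\sqrt{1-q}\;\theta\cdot G>0\},$$

$$\psi_d(q)=\frac2\pi\iint\arcsin\big(q+(1-q)\,\theta\cdot\theta'\big)\,d\theta\,d\theta',$$

where $d\theta$ is the uniform probability measure on the sphere.

**Proposition 3.3.** *If the joint law of a forecast and $(G_0,G)$ does not depend on $\theta$, then its skill for $A_\theta$, averaged over $\theta$, is at most $\psi_d(q)$. The forecast $p^*=\int\mathbf 1_{A_{\theta'}}\,d\theta'$ has skill $\psi_d(q)$ for every $\theta$. The function $\psi_d$ is increasing, and as $q\to0$,*

$$\psi_1(q)\asymp\sqrt q,\qquad\psi_2(q)\asymp q\log(1/q),\qquad\psi_3(q)\asymp q.$$

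At $q\asymp1/N$, these are the three small rates of Theorem 1.1.

### 3.3 Hiding a Direction

The next proposition combines Example 3.2 with the theorem of Alon and Vũ. Given weights $v$, write $v(Q)=\sum_{i\in Q}v_i$, and call $Q$ *null* if $v(Q)=0$.

**Proposition 3.4.** *For every large $K$ there are a set $\mathcal I$ of at most $K$ forecasters, weights $v\in\mathbb R^{\mathcal I}$, and a family $\mathcal P$ of at most $6K$ null sets with the following properties.*

*(a) Two sets $R,C\in\mathcal P$ satisfy $v(R\setminus C)=v(C\setminus R)=1$. Together with $D=R\triangle C$, the family $\mathcal P$ spans $\mathbb R^{\mathcal I}$.*

*(b) A signed measure $\lambda$ on $\mathcal P$, of total variation at most $4K$, satisfies*

$$\phi(R-C)+\int\phi\,d\lambda=\varepsilon E,\qquad|\varepsilon|=K^{-(1/2+o(1))K},$$

*where $R-C$ is the difference of indicator vectors.*

*(c) The matrix $E$ has unit diagonal. It is a linear combination of four matrices $QQ'^\top$, with $Q,Q'\in\mathcal P$ and coefficients in $[-1,1]$.*

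Part (b) lets null sets cancel a change in $\Sigma$ up to a superexponentially small error. Part (c) deals with the fact that forecasters report probabilities. The scale factors $\sqrt{1-\delta_i}$ change with the structure, and large weights could expose even a tiny change. The unit diagonal will make all these factors in $\mathcal I$ change in the same proportion.

One copy of this device hides one coordinate of $\theta$ for about $K^K$ events. Dividing the forecasters among $d$ copies leads to the following bound.

**Proposition 3.5.** *Let $d\in\{1,2,3\}$ and $0\le\tau<1/d$. There is a constant $c$ such that*

$$V_N(\lceil N^{\tau N}\rceil)\le\psi_d(c/N)+O(N^{-3/2}).$$

## 4. AGGREGATION FROM A LONG HISTORY

The determinant of a zero-one matrix is an integer. This limits the size of the optimal weights, and also the number of directions that can be hidden at once.

**Proposition 4.1.**

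*(i) If $T\ge N^N$, some aggregator has skill at least $\mathrm{SK}(p'')-O(N2^{-N/2})$ under every structure.*

*(ii) If $d\in\{1,2\}$ and $\tau>1/(d+1)$, then*

$$V_N(\lceil N^{\tau N}\rceil)\ge\psi_d\big(1/(2N)\big)-O(1/N).$$

The first aggregator uses constrained least squares. The second estimates all but $d$ directions and averages over the rest.

Theorem 1.1 now follows. Propositions 3.3 and 3.5 give the upper bounds in its first three lines. Inequality (1) attains the first rate, Proposition 4.1(ii) attains the next two, and Proposition 4.1(i) gives the remaining claims.

## 5. SUMMARY AND DISCUSSION

The revealed aggregator can be learned without outcomes, but a guarantee for all structures costs $N^{(1+o(1))N}$ events. A procedure that promises accuracy from a realistic history must therefore use outcomes, ask for more than probabilities, or restrict the structure. The symmetric model of Satopää, Pemantle and Ungar is one such restriction.

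The results are asymptotic and concern the worst case. The hard structures are finely tuned, so they do not conflict with good performance on real panels. Two questions remain open. One is the behavior at $\tau=1/3$ and $\tau=1/2$. The other is whether the two middle rates can be attained without regularity.

## APPENDIX: PROOFS

Throughout, $N$ is large. If $Y,Y'$ are centered and jointly Gaussian with $\operatorname{Var}Y=1$, Sheppard's formula implies

$$\mathbb P(\operatorname{sgn}Y\ne\operatorname{sgn}Y')\le\|Y-Y'\|_{L^2}.\tag{3}$$

Changing the target event on a set of probability $u$ changes skill by at most $4u$. So does changing the underlying law by $u$ in total variation.

### A.1 Proof of Proposition 3.3

For fixed $(G_0,G)$, the integral $\int(p-\mathbf 1_{A_\theta})^2d\theta$ is minimized at $p=p^*$. The average skill of $p^*$ is $\mathbb E(2p^*-1)^2$, which equals $\psi_d(q)$ by Sheppard's formula. By rotation invariance, its skill is the same for every $\theta$. Monotonicity in $q$ is immediate.

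The variable $u=\theta\cdot\theta'$ is symmetric, so $\mathbb E\arcsin u=0$ and

$$\frac\pi2\,\psi_d(q)=\mathbb E\int_u^{u+q(1-u)}\frac{dr}{\sqrt{1-r^2}}.$$

For $q\le1/4$, the inner integral is $O(q)$ when $u\ge0$ and has order $q/\sqrt{1+u+q}$ when $u\le0$. For $d=1$, $u$ is a random sign. For $d=2$, it has density $1/(\pi\sqrt{1-u^2})$. For $d=3$, it is uniform on $[-1,1]$. Integration gives the three rates. ∎

### A.2 Proof of Proposition 3.4

Put $k=\lfloor\log K\rfloor$ and $r=\lfloor(K-1)/(k+1)\rfloor-2$. Take an extremal $r\times r$ matrix $H$ from Section 2.4, with rows $a_1,\dots,a_r$. Permute its rows and columns so that $M=(H^{-1})_{11}$ has the largest absolute value in $H^{-1}$. Then $|M|^k=K^{(1/2+o(1))K}$.

**One row.** Let $u$ be the first column of $H^{-1}$. Then $u_1=M$, $u\cdot a_1=1$, and $u\cdot a_i=0$ for $i>1$. Add a coordinate $0$ with weight $u_0=-1$, and adjoin it to the set $a_1$. All the sets $a_i$ are now null. The first row of the identity $H^{-1}H=I$ becomes

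$$e_0=\sum_i\frac{(H^{-1})_{1i}}{M}\,a_i-\frac{e_1}{M}.\tag{4}$$

**The grid.** Stack $k$ copies of these $r+1$ coordinates as rows, and give row $j$ the weights $M^{j-1}u$. Let $o_j$ and $f_j$ be the copies of coordinates $0$ and $1$ in row $j$. Interchange their positions in even rows, so that $f_j$ and $o_{j+1}$ share a column. The pair $\{f_j,o_{j+1}\}$ is a null rectangle, as is each copy of each $a_i$.

Apply (4) in each row in turn, substituting $e_{f_j}=\{f_j,o_{j+1}\}-e_{o_{j+1}}$. This gives

$$e_{o_1}=\sum_Q\beta_Q\,Q-M^{-k}e_{f_k},\qquad|\beta_Q|\le1,\tag{5}$$

where $Q$ ranges over these $kr+k-1$ null rectangles.

Append a column and then a row, with weights chosen to make every row and column null. The whole grid $U$ is then null. Finally, add one forecaster $f^*$ outside the grid, with weight $-v_{f_k}$, so that $F=\{f_k,f^*\}$ is null. There are $(k+1)(r+2)+1\le K$ forecasters in all.

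For each rectangle $Q$ in (5), let $R_Q$ and $C_Q$ be the unions of the rows and of the columns that meet it. Since $R_Q$, $C_Q$ and $Q=R_Q\cap C_Q$ are null, so are the four sets in the expansion (2) of $[R_Q,C_Q]$. Let $\mathcal P$ consist of these sets, all rows and columns, $U$ and $F$. Then $|\mathcal P|\le6K$.

**Part (a).** Let $R$ and $C$ be the row and column through $o_1$. The stated weights follow from $v_{o_1}=-1$.

The span of $\mathcal P\cup\{D\}$ contains $e_{o_1}=(R+C-D)/2$. If it contains $e_{o_j}$, then invertibility of $H$ gives the other original cells of row $j$, and the linking pair gives $e_{o_{j+1}}$. The rows, the columns and $F$ give the remaining coordinates.

**Parts (b) and (c).** Consider the linear map that sends each cell to $[\text{its row},\text{its column}]$. By bilinearity, it sends $Q$ to $[R_Q,C_Q]$. Let $R'$ and $C'$ be the row and column through $f_k$. Applying the map to (5) gives

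$$\phi(R-C)-\phi(R)-\phi(C)+\sum_Q\beta_Q[R_Q,C_Q]=M^{-k}[R',C'].$$

Set $\varepsilon=-2M^{-k}$ and $E=\phi(U)+\phi(F)-\frac12[R',C']$. The diagonal of $E$ is $U+F-e_{f_k}=\mathbf 1$, which proves (c).

The right side of the display equals $\varepsilon(E-\phi(U)-\phi(F))$. Move the last two terms to the left, and expand the brackets by (2). This gives (b), with total variation at most $2+4(kr+k-1)+2|\varepsilon|\le4K$. ∎

### A.3 Proof of Proposition 3.5

Fix $\tau'\in(\tau,1/d)$, and put

$$K=\lfloor\tau'N\rfloor,\qquad n=2\lfloor(1-d\tau')N/60\rfloor,\qquad B=9d,\qquad J=\lceil\sqrt N\rceil.$$

The construction uses $Bn+2+12dJ+dK\le N$ forecasters. Any others receive only a small private particle in Step 4. Constants may depend on $d$ and $\tau'$.

For each unit vector $\theta\in\mathbb R^d$ we build a structure $\mu_\theta$. A quantity is *invariant* if it does not depend on $\theta$. Steps 1–3 construct the *main* particles, which carry auxiliary labels as well as patterns. Integration over the main particles is written $\langle\cdot\rangle$. Each random choice uses fresh randomness.

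**Step 1. Sparse particles that encode $\theta$.** Round each coordinate of $\theta$ toward zero to the form

$$\tilde\theta_l=-1+2\sum_{i=1}^3a_{li}n^{-i},\qquad a_{li}\in\{0,\dots,n-1\}.$$

Zero has this form because $n$ is even. Thus $\|\tilde\theta\|\le1$ and $\|\tilde\theta-\theta\|=O(N^{-3})$.

Give each digit $a$ three blocks of $n$ forecasters, each indexed by $0,\dots,n-1$. A *sparse* particle draws a uniform index $j$ for this digit. It is shown to member $j$ of the first block and member $j+a\bmod n$ of the second. If $j+a\ge n$, it is also shown to a uniform member of the third. Its pattern $x\in\{0,1\}^{Bn}$ satisfies

$$a=\sum_jj\,x^{(2)}_j-\sum_jj\,x^{(1)}_j+n\sum_jx^{(3)}_j,\qquad 1=\sum_jx^{(1)}_j.$$

Hence $\tilde\theta=\mathsf Vx$ on every sparse particle, for an invariant matrix $\mathsf V$ with bounded entries.

Give the sparse particles total mass one, and let $S$ be their second-moment matrix. On block $b$ its diagonal is a constant $c_b/n$, with $c_b\in[0,1]$. Its row sums are at most $B/n$.

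**Step 2. Dense particles that conceal the encoding.** Give sparse particles the label $h=0$. Add the following *dense* particles, in the spirit of Example 3.1.

| Mass | Label $h$ | Pattern $x$ |
|---|---|---|
| $8B/n$ | 2 | $x_i=\mathbf 1\{\xi_i>0\}$ |
| $c_b/n$, for each block $b$ | 2 | all of block $b$ |
| $4(1-c_b)/n$, for each block $b$ | 1 | a uniform subset of block $b$ |

Here $\xi$ is centered Gaussian with unit variances and correlations $-\sin(\pi nS_{ij}/(4B))$. This correlation matrix is diagonally dominant, hence positive definite. By Sheppard's formula, the first line contributes $2B/n-S_{ij}$ to $\langle x_ix_j\rangle$ for $i\ne j$.

Add dense particles with $x=0$ until $\{h=1\}$ has mass $4B/n$ and $\{h=2\}$ has mass $4B^2/n$. Summing all contributions gives, for $i\ne j$,

$$n\langle x_i\rangle=4B+2,\qquad n\langle x_ix_j\rangle=2B+\mathbf 1\{i,j\text{ share a block}\},$$

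$$n\langle hx_i\rangle=8B+2,\qquad n\langle h\rangle=4B(2B+1),\qquad n\langle h^2\rangle=4B(4B+1).$$

All these moments are invariant. With $\kappa=(2B+1)/(4B+1)$ and $g=1-\kappa h$, they imply $\langle gx\rangle=0$ and $\langle gh\rangle=0$.

Now rescale all masses by the invariant factor that makes $\langle1\rangle=1-N^{-4}$. Let $m\asymp1/N$ be the resulting dense mass. Define a label $z\in\mathbb R^d$ by

$$z=\tilde\theta g+\mathbf 1\{h>0\}\sqrt{\langle g^2\rangle/m}\;(I-\tilde\theta\tilde\theta^\top)^{1/2}\sigma,$$

where $\sigma$ is a vector of independent random signs. Then

$$\langle zz^\top\rangle=\langle g^2\rangle I,\qquad\langle zx^\top\rangle=0,\qquad\langle zh\rangle=0,$$

so $(x,h,z)$ has invariant second moments. Moreover,

$$\big\langle(1-\kappa h-\theta\cdot z)^2\big\rangle=2\langle g^2\rangle(1-\theta\cdot\tilde\theta)=O(N^{-3}).\tag{6}$$

It remains to make $z$ readable from the pattern without disclosing $\theta$.

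**Step 3. Recording $z$.** Let $t$ be one coordinate of $z-\mathsf Vx$. It vanishes on sparse particles and is $O(N)$ on dense ones, so $\langle t\rangle=O(1)$. The following is done separately for each of the $d$ coordinates.

We use rounding with triangular dither (see Gray and Stockham 1993). Write $r=i+f$, with $i$ an integer and $|f|\le1/2$. Let $\operatorname{rd}(r)$ equal $i-1$, $i$ or $i+1$ with respective probabilities

$$\tfrac12(\tfrac12-f)^2,\qquad\tfrac34-f^2,\qquad\tfrac12(\tfrac12+f)^2.$$

The error $\operatorname{rd}(r)-r$ has mean zero, variance $1/4$ and absolute value at most $3/2$. On dense particles, set

$$k_0=\operatorname{rd}\big(\tfrac23h+N^{-10}t\big),\qquad k_j=\operatorname{rd}(4h-2\eta_{j-1})\quad(1\le j\le J),$$

where $\eta_j$ is the rounding error in $k_j$. On sparse particles, set all these quantities to zero. Then $k_0\in\{0,1,2\}$, and $k_j\in\{0,\dots,12\}$ for $j\ge1$. Telescoping gives

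$$\hat t:=N^{10}\Big(k_0-\tfrac23h+\sum_{j=1}^J2^{-j}(k_j-4h)\Big)=t+N^{10}2^{-J}\eta_J.\tag{7}$$

The errors $\eta_j$ integrate to zero and satisfy $\langle\eta_j^2\rangle=m/4$. They are orthogonal to each other and to $(x,h,z)$. Therefore $x$, $h$, $z$ and all the counts have invariant joint second moments. For $j\ge1$, the first moment $\langle k_j\rangle=4\langle h\rangle$ is also invariant.

To record a count $k\le b$ on $b$ new forecasters, show the particle to a uniform set of $k$ of them. Their pattern is $(k/b)\mathbf 1$ plus an error with conditional mean zero and conditional covariance

$$\frac{k(b-k)}{b(b-1)}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{b}\Big).$$

This preserves invariance of all second moments whenever $\langle k\rangle$ is invariant. Record $h$ once on two forecasters, and each $k_j$ with $j\ge1$ on twelve.

The first moment of $k_0$ is not invariant. Record $k_0$ on a copy of the set $\mathcal I$ of Proposition 3.4, called a *panel*. The pattern $y$ on the panel is empty if $k_0=0$ and is $D$ if $k_0=2$. If $k_0=1$, it is $R\setminus C$ or $C\setminus R$ with equal probability. Thus $v\cdot y=k_0$ and

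$$y=\tfrac12k_0D\pm\tfrac12\mathbf 1\{k_0=1\}(R-C),\tag{8}$$

with an independent random sign. Forecasters outside the $d$ panels are called *ordinary*.

**Step 4. Cancelling the first moment of $k_0$.** For each panel, put

$$\alpha_\theta=\langle k_0\rangle/2,\qquad\alpha=\langle h\rangle/3,\qquad\gamma=\langle k_0^2\rangle/4,\qquad s=\frac{\alpha_\theta-\alpha}{1-\varepsilon\alpha}.$$

Here $\alpha$ and $\gamma$ are invariant, and $s=O(N^{-10})$. The difference $\alpha_\theta-\gamma$ is a quarter of the mass of $\{k_0=1\}$, so it is at least $m/8$. Hence $\alpha>\gamma$.

Let $\nu$ give mass $N^{-6}$ to each member of $\mathcal P$ and mass $N^{-30}$ to $D$. Add *extra* particles, seen only within the panel, according to

$$\nu_\theta=(1-s\varepsilon)\nu+s\lambda.$$

Since $s\lambda$ has total variation $O(N^{-9})$ and is supported on $\mathcal P$, we have $\nu_\theta\ge\nu/2$. The total mass of $\nu_\theta$ is $O(N^{-5})$.

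Give each ordinary forecaster a private extra particle of mass $N^{-30}$. Bring the total mass up to one with unseen particles. This completes $\mu_\theta$.

For each panel, define the invariant matrix $\Lambda=\alpha\,\phi(R-C)+\int\phi\,d\nu$. Since $\alpha_\theta=(1-s\varepsilon)\alpha+s$, Proposition 3.4(b) gives

$$\alpha_\theta\,\phi(R-C)+\int\phi\,d\nu_\theta=(1-s\varepsilon)\Lambda+s\varepsilon E.\tag{9}$$

By (8), the diagonal of the left side lists the values $\delta_i$ in the panel. Since $E$ has unit diagonal,

$$1-\delta_i=(1-s\varepsilon)(1-\Lambda_{ii})\quad\text{for every }i\text{ in the panel}.\tag{10}$$

**Step 5. The structure is regular and decisive.** By Proposition 3.4(a), the extra patterns of mass at least $N^{-30}/2$ span $\mathbb R^N$. So $\mu_\theta$ is regular.

Collect the $d$ quantities (7) in a vector $\hat t$, and put $L=\kappa h+\theta\cdot(\mathsf Vx+\hat t)$. This is a linear function of the full pattern, because $h$ and the $k_j$ with $j\ge1$ are sums of coordinates, and $k_0=v\cdot y$. The contributions to $\int(1-L)^2d\mu_\theta$ are as follows.

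- Main particles contribute $O(N^{-3})$, by (6) and (7).
- Unseen particles and extra particles with null patterns have $L=0$. They contribute at most $N^{-4}$.
- The other extra particles have $L=O(N^{10})$ and total mass $O(N^{-29})$. They contribute $O(N^{-9})$.

This integral is the mean squared error of a linear predictor of $Y$ from $X$. Hence $1-\delta''=O(N^{-3})$, and $\mu_\theta$ is decisive.

**Step 6. The reports are nearly invariant.** Write $W(f)$ for the white-noise integral of $f$ over the main particles. Let $O$ be the Gaussian vector formed by the ordinary forecasters' probit scores, $W(h)$, $W(z)$, and the $d$ variables $W(k_0)$. The ordinary $\delta_i$ are diagonal second moments, so Step 3 shows that $O$ has an invariant law.

By (8) and (9), the signals in a panel are $\frac12W(k_0)D+\Xi$. Here $\Xi$ is centered Gaussian, independent of $O$ and of the other panels' vectors $\Xi$. Its covariance is

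$$\Gamma_\theta=\Gamma+s\varepsilon(E-\Lambda),\qquad\Gamma:=\Lambda-\gamma\,\phi(R-C)\succeq\int\phi\,d\nu.$$

Multiply each probit score in the panel by the invariant number $\sqrt{1-\Lambda_{ii}}$. By (10), the resulting vector has conditional law $\mathcal N(\omega u,\omega^2\Gamma_\theta)$ given $O$, where

$$u=\tfrac12W(k_0)D,\qquad\omega=(1-s\varepsilon)^{-1/2}.$$

Define an *ideal experiment* by replacing this law with $\mathcal N(u,\Gamma)$ in every panel. In the ideal experiment, the joint law of $O$ and all the reports is invariant.

The matrix $\Gamma$ is positive definite, and $Q^\top\Gamma^{-1}Q\le N^{30}$ for each $Q\in\mathcal P\cup\{D\}$. Both $E$ and $\Lambda$ are combinations of products $QQ'^\top$ of such sets, with bounded total absolute coefficient. Therefore

$$\big\|\omega^2\Gamma^{-1/2}\Gamma_\theta\Gamma^{-1/2}-I\big\|_F^2+(\omega-1)^2\,\mathbb E\,u^\top\Gamma^{-1}u=O(\varepsilon^2N^{60}).$$

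By the formula for the relative entropy of two Gaussian laws, the real experiment has relative entropy $O(\varepsilon^2N^{60})$ per event with respect to the ideal one. Pinsker's inequality bounds their total variation distance over $T+1$ events by

$$O\big(\sqrt{T+1}\,|\varepsilon|N^{30}\big)=N^{-(\tau'-\tau+o(1))N/2}.$$

**Step 7. Conclusion.** By (6), $Y$ is within $O(N^{-3/2})$ in $L^2$ of $\kappa W(h)+\theta\cdot W(z)$. Standardize $W(h)$ and $W(z)$ to obtain $(G_0,G)$. The event that the approximation is positive is then $A_\theta$, with the invariant value

$$q=\kappa^2\langle h^2\rangle/\langle1\rangle=O(1/N).$$

Replace $A$ by $A_\theta$ using (3), and then pass to the ideal experiment. The skill of any aggregator changes by $O(N^{-3/2})$, uniformly in $\theta$. By Proposition 3.3, its average skill in the ideal experiment is at most $\psi_d(q)$. Hence its real skill is at most $\psi_d(q)+O(N^{-3/2})$ for some $\theta$. ∎

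### A.4 Proof of Proposition 4.1

**Estimation.** Let $C=\operatorname{Cov}(P)$, and let $\hat C$ be the empirical second-moment matrix of the past probit scores. Put $\epsilon=5\sqrt{N/T}$.

The singular values of a $T\times r$ standard Gaussian matrix lie within $\sqrt r+u$ of $\sqrt T$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Applied on the range of $C$ with $u=\sqrt N$, this gives

$$(1-\epsilon)C\preceq\hat C\preceq(1+\epsilon)C$$

outside an event of probability $2e^{-N/2}$. That event costs $O(e^{-N/2})$ in skill, and the aggregators report $1/2$ whenever their definitions fail. From now on, condition on a history that satisfies the display.

Define

$$\tilde X_i=\frac{P_i}{\sqrt{1+\hat C_{ii}}},\qquad\hat\Sigma_{ij}=\frac{\hat C_{ij}}{\sqrt{(1+\hat C_{ii})(1+\hat C_{jj})}},\qquad\hat\delta=\operatorname{diag}\hat\Sigma.$$

Let $\tilde\Sigma=\operatorname{Cov}(\tilde X)$ and $\tilde\delta=\operatorname{Cov}(\tilde X,Y)$. Since $1+C_{ii}=1/(1-\delta_i)$,

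$$\tilde X_i=(1+O(\epsilon))X_i,\qquad\|\hat\delta-\tilde\delta\|_\infty=O(\epsilon),\qquad(1-\epsilon)\tilde\Sigma\preceq\hat\Sigma\preceq(1+\epsilon)\tilde\Sigma.\tag{11}$$

**Part (i).** Let $b_N=(N+1)^{(N+1)/2}2^{-N}$, which is Hadamard's bound for zero-one determinants of order at most $N$. We first show that $\mathbb E(Y\mid X)=w\cdot X$ for some $w$ with $\|w\|_\infty\le b_N$. The argument uses the classical expression of a least-squares solution as an average of basic solutions (see Ben-Tal and Teboulle 1990).

Discard redundant forecasters until $\Sigma$ is invertible. Cramer's rule and the Cauchy–Binet formula give

$$w_i=\frac{\sum_H\mu_H\det H\,\det H^{(i)}}{\sum_H\mu_H(\det H)^2}.$$

Here $H$ ranges over square matrices whose rows are distinct patterns, and $\mu_H$ is the product of their masses. The matrix $H^{(i)}$ is $H$ with column $i$ replaced by ones. Since $|\det H|\le(\det H)^2$ and $|\det H^{(i)}|\le b_N$, the claim follows.

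Let $\hat w$ minimize

$$\hat{\mathcal R}(w)=1-2w\cdot\hat\delta+w^\top\hat\Sigma w$$

subject to $\|w\|_\infty\le2b_N$ and $w^\top\hat\Sigma w\le2$. By (11), this set contains weights that represent $\mathbb E(Y\mid X)$ in terms of $\tilde X$. On the same set, $\hat{\mathcal R}(w)$ differs from $\mathbb E(Y-w\cdot\tilde X)^2$ by at most a known quantity

$$\Delta=O(Nb_N\epsilon)=O(N^22^{-N}).$$

Consequently,

$$\mathbb E\big(\hat w\cdot\tilde X-\mathbb E(Y\mid X)\big)^2\le2\Delta,\qquad|\hat{\mathcal R}(\hat w)-(1-\delta'')|\le\Delta.$$

Put $\hat\sigma^2=\hat{\mathcal R}(\hat w)+2\Delta$, and report $\hat p=\Phi(\hat w\cdot\tilde X/\hat\sigma)$. Let $\xi$ be an independent standard normal variable. Given $X$, the forecasts $\hat p$ and $p''$ are the respective probabilities that

$$\hat w\cdot\tilde X+\hat\sigma\xi\qquad\text{and}\qquad\mathbb E(Y\mid X)+\sqrt{1-\delta''}\,\xi$$

are positive. These variables are within $\sqrt{5\Delta}$ in $L^2$. By (3),

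$$\mathrm{SK}(p'')-\mathrm{SK}(\hat p)=4\,\mathbb E(\hat p-p'')^2\le4\sqrt{5\Delta}=O(N2^{-N/2}).$$

**Part (ii).** By regularity, $\Sigma\succeq4^{-N}H^\top H$ for some invertible $N\times N$ zero-one matrix $H$. The eigenvalues of $H^\top H$ have product at least one and sum at most $N^2$. The largest $k=N-d-1$ of them have product at most $(N^2/k)^k\le N^N$. Hence the $(d+1)$st smallest is at least $N^{-N/(d+1)}$. By (11), $\hat\Sigma$ is invertible and has at most $d$ eigenvalues below

$$\eta=\tfrac12\,4^{-N}N^{-N/(d+1)}.$$

Let $\Pi$ be the projection onto its other eigenspaces, and put

$$Z=\hat\Sigma^{-1/2}\tilde X,\qquad\beta=\hat\Sigma^{-1/2}\tilde\delta=\operatorname{Cov}(Z,Y),\qquad\hat\beta=\hat\Sigma^{-1/2}\hat\delta.$$

Call an error *negligible* if it decays faster than every power of $N$. Since $\tau>1/(d+1)$, the error $\|\Pi(\hat\beta-\beta)\|=O(\epsilon\sqrt{N/\eta})$ is negligible. By (11), so are $\|\operatorname{Cov}(Z)-I\|$ and $\|\beta\|^2-\delta''$.

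Some forecaster has $\delta_i\ge\delta''/N$. For this forecaster,

$$\tilde\delta_i=(\hat\Sigma^{1/2}\beta)_i\le\hat\delta_i^{1/2}\,\|\Pi\beta\|+\sqrt\eta\,\|\beta\|.$$

It follows that $q:=\min(1,\|\Pi\hat\beta\|^2)\ge1/(2N)$.

Let $e$ be the unit vector along $\Pi\hat\beta$. Choose a $d$-dimensional subspace $\mathcal Z$ that contains $\ker\Pi$ and is orthogonal to $e$. Report the forecast $p^*$ of Proposition 3.3 with this $q$, taking $G_0=e\cdot Z$ and taking $G$ to be the projection of $Z$ onto $\mathcal Z$. All these objects are computed from the forecasts.

For the analysis, let $\theta\in\mathcal Z$ be a unit vector along $\beta'=(I-\Pi)\beta$, chosen arbitrarily if $\beta'=0$. Decisiveness gives

$$\big(\sqrt{1-q}-\|\beta'\|\big)^2\le\big|1-q-\|\beta'\|^2\big|=O(N^{-2}).$$

Thus $b=\sqrt q\,e+\sqrt{1-q}\,\theta$ satisfies $\|b-\beta\|=O(1/N)$, and

$$\mathbb E(Y-b\cdot Z)^2=1-\|\beta\|^2+\|b-\beta\|^2+O(\epsilon)=O(N^{-2}).$$

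By (3), replacing $A$ with $\{b\cdot Z>0\}$ changes the skill by $O(1/N)$. The law of $Z$ is within negligible total variation of the standard normal law. Proposition 3.3 therefore gives skill at least

$$\psi_d(q)-O(1/N)\ge\psi_d\big(1/(2N)\big)-O(1/N).\qquad∎$$
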